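\documentclass[conference,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Two-Erasure Converse for\\ Very Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In very pliable index coding, each receiver must decode some new message without error, and which message it decodes may depend on the message realisation. For $m\geq 3$ messages and $m$ receivers, each knowing a different single message, Ong and Vellambi proved that the asymptotic rate is two, as it is for pliable codes. This paper gives a short proof with no case analysis: in every realisation, some two messages can be erased and then restored from the codeword. For $m=3$, an explicit code has rate below two for every alphabet size of at least four. Together, these give a self-contained proof that a finite alphabet can outperform asymptotically large ones.
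\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender broadcasts to receivers that each know some of the messages and request another. Pliable index coding~\cite{brahma} lets the code designer choose the requests. Very-pliable (VP) index coding, introduced by Ong and Vellambi~\cite{ongvellambi}, also lets the decoded index change from one message realisation to the next.

The main result of~\cite{ongvellambi} concerns $m\geq 3$ messages and one receiver for each message, which knows that message alone. As the alphabet grows, the optimal VP rate tends to the pliable rate, which is two~\cite[Thm.~4]{ongvellambi}. Yet for $m=3$, some finite alphabets admit a VP rate below two~\cite[Thm.~3, Cor.~1]{ongvellambi}.

The converse in~\cite{ongvellambi} is the only earlier one that we know of. It divides the realisations that share a codeword into $m-1$ parts, divides each part into three cases, and counts each case by a separate argument. The pliable rate is taken from a theorem of Liu and Tuninetti~\cite{liu}. The codes of rate below two are given as tables, with optimality checked by exhaustive search.

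Our converse keeps the idea, due in this setting to~\cite{ongvellambi}, of counting realisations instead of using entropy. It also feeds the output of one decoder to another, as in the acyclic-subgraph bound~\cite{baryossef} and in decoding-chain arguments~\cite{liu,absent}. The simplification is to choose two recoverable messages for each realisation, by a rule that needs no cases, and to record their positions. This record costs a factor that is independent of the alphabet size, so it vanishes from the asymptotic rate.

\subsection{Contributions}

All results concern zero-error codes, and no proof relies on a cited result.
\begin{enumerate}
\item For the instance above with any $m\geq 3$, a single counting argument gives both the asymptotic VP rate and the pliable rate (Theorem~\ref{thm:main}). This is the full statement of~\cite[Thm.~4]{ongvellambi}.
\item For $m=3$ and any alphabet size $k\geq 4$, a code given by a formula has rate below two (Theorem~\ref{thm:code}). With Result~1, this proves~\cite[Thm.~3, Cor.~1]{ongvellambi}.
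\item As a supplement, the asymptotic VP and pliable rates are equal for every fixed instance (Theorem~\ref{thm:general}). Results~1 and~2 do not use this.
\end{enumerate}

We do not revisit the other results of~\cite{ongvellambi}, such as those on linear codes, concatenation, and the exact optimal rates for small alphabets.

\section{Problem Formulation}

We follow the notation of~\cite{ongvellambi}, and write $[a:b]=\{a,\dots,b\}$. A realisation of $m$ messages over an alphabet of size $k\geq2$ is a word $x\in[0:k-1]^m$. An instance $(m,\mathbb U)$ specifies a family $\mathbb U$ of proper subsets of $[1:m]$. Receiver $H\in\mathbb U$ knows $x_H=(x_i:i\in H)$.

A \emph{VP code} of size $t$ has
\begin{itemize}
\item an encoder $\mathsf E:[0:k-1]^m\to[0:t-1]$;
\item for each $H\in\mathbb U$, decoders $\mathsf I_H$ and $\mathsf G_H$ such that, for every $x$ and $c=\mathsf E(x)$, the index $j=\mathsf I_H(c,x_H)$ lies in $[1:m]\setminus H$, and $\mathsf G_H(c,x_H)=x_j$.
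\end{itemize}
The code is \emph{pliable} if every $\mathsf I_H$ is constant. Its rate is $\log_k t$.

Let $\alpha_k$ be the least rate of a VP code for alphabet size $k$, and put
\begin{equation}
\alpha_*=\inf_k\alpha_k,\qquad \alpha_\infty=\liminf_{k\to\infty}\alpha_k .
\end{equation}
Define $\beta_k$, $\beta_*$ and $\beta_\infty$ in the same way for pliable codes. Clearly, $\alpha_k\leq\beta_k$.

Let $\mathbb U_m=\big\{\{1\},\dots,\{m\}\big\}$, and call receiver $\{i\}$ simply receiver~$i$. Anyone who holds the codeword and $x_i$ can \emph{run} receiver~$i$, that is, evaluate its two decoders. This reveals the index and the value of a message other than $x_i$.

\section{Results}

\begin{theorem}\label{thm:main}
For the instance $(m,\mathbb U_m)$ with $m\geq3$, and for every $k\geq2$,
\begin{equation}
2-\log_k\binom m2\leq\alpha_k\leq\beta_k=2 .
\end{equation}
In particular, $\alpha_\infty=\beta_\infty=2$.
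\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Sending $(x_1,x_2)$ gives $x_2$ to receiver~1 and $x_1$ to all others. So $\alpha_k\leq\beta_k\leq2$.

For the converse, fix a VP code of size $t$ and a realisation~$x$. Let $d(i)\neq i$ be the index that receiver~$i$ decodes. The indices $p=d(1)$ and $q=d(p)$ are distinct, and each is decoded by some receiver. As $m\geq3$, we can choose
\[
r\notin\{p,q\},\qquad u=d(r),\qquad v\in\{p,q\}\setminus\{u\}.
\]

Erase $x_u$ and $x_v$. Message $x_r$ survives, so running receiver~$r$ restores $x_u$. Now only $x_v$ is missing. Some receiver other than $v$ decodes it, and running that receiver restores it.

Thus one fixed rule recovers every $x$ from its codeword and its partly erased word: run all receivers whose messages are known, fill in their outputs, and repeat. There are $t$ codewords, and $\binom m2k^{m-2}$ words with two erasures. Hence
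\begin{equation}\label{eq:count}
k^m\leq t\binom m2k^{m-2},
\end{equation}
which is the lower bound on $\alpha_k$.

For a pliable code, $d$ does not depend on $x$, so the same two positions can be erased in every realisation. The factor $\binom m2$ then disappears from~\eqref{eq:count}, and $\beta_k\geq2$.
\end{IEEEproof}

The next code shows that some loss in the VP bound is unavoidable when $m=3$. The sender transmits one of two messages without saying which, and the choice conveys one bit of the third message.

\begin{theorem}\label{thm:code}
For the instance $(3,\mathbb U_3)$ and every $k\geq4$, there is a VP code of size
\begin{equation}
t=k\big(1+\lceil k/2\rceil\big)<k^2 .
\end{equation}
Hence $\alpha_k<2$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
Write $x_3=2h+b$ with $b\in\{0,1\}$. With $\star$ denoting an extra symbol, send
\begin{equation}
\mathsf E(x)=
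\begin{cases}
\big(\star,\ (x_3-x_1)\bmod k\big), & \text{if } x_1=x_2,\\
\big(h,\ x_{1+b}\big), & \text{if } x_1\neq x_2 .
\end{cases}
\end{equation}
The first component takes $1+\lceil k/2\rceil$ values, which is less than $k$ for $k\geq4$. The second takes $k$ values.

If $\star$ is sent, receivers~1 and~2 obtain $x_3$ by addition, and receiver~3 obtains $x_1$ by subtraction. Otherwise, receiver~3 knows $b$, and so decodes $x_{1+b}$. Receivers~1 and~2 each compare the second component with their own message. Since $x_1\neq x_2$, this tells them $b$, and they decode $x_3=2h+b$.
\end{IEEEproof}

Taking $k=4$ in Theorem~\ref{thm:code} and applying Theorem~\ref{thm:main} gives the separation found in~\cite{ongvellambi}.

\begin{corollary}
For the instance $(3,\mathbb U_3)$,
\begin{equation}
\alpha_*\leq\alpha_4\leq\log_4 12<2=\alpha_\infty=\beta_*=\beta_4 .
\end{equation}
\end{corollary}

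This completes the proof of the main result of~\cite{ongvellambi}. The two remarks below concern only the constants.

\begin{remark}
The proof in~\cite{ongvellambi} gives $t\geq k^2/(m+1)$, which is sharper than~\eqref{eq:count} for $m\geq4$. A shorter record of $x$ improves both bounds to $t\geq k^2/3$, for $(m,\mathbb U_m)$ with any $m\geq3$.

Given the codeword and a starting index $s\in\{1,2,3\}$, read $x_s$. Then fill in messages by running receivers for as long as possible. Whenever this stalls, read the unknown message of least index, and continue. (This is a decoding chain with skipped messages~\cite{absent}.) We claim that for some $s$, at least two messages are filled in without being read.

If $d(d(s))\neq s$ for some $s\leq3$, then starting from $s$ fills in positions $d(s)$ and $d(d(s))$. Otherwise, start from $1$. This fills in position $d(1)$, and the next position read is some $r\in\{2,3\}$ outside $\{1,d(1)\}$. The map $d$ sends $\{1,d(1)\}$ to itself, and $d(d(r))=r$. So $d(r)$ also lies outside this set, and it is filled in. These two situations correspond to Cases~A and~B of~\cite{ongvellambi}.

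Thus $x$ is determined by the codeword, $s$, and the list of values read, padded with zeros to length $m-2$. Hence $k^m\leq3tk^{m-2}$.
\end{remark}

\begin{remark}
For $(3,\mathbb U_3)$ and $k=3$, the rate $\log_3 7$ obtained in~\cite{ongvellambi} can be achieved by symmetry. The set
\[
T=\{001,\ 002,\ 110,\ 210\}
\]
is a relabelling of one displayed in~\cite{ongvellambi}, and it can be mapped to one codeword. Indeed, receivers~1 and~3 decode $x_2$, while receiver~2 decodes $x_1=0$ if $x_2=0$, and $x_3=0$ if $x_2=1$.

Replacing each symbol $a$ by $2-a$ gives $T'=\{221,220,112,012\}$. The union $T\cup T'$ contains exactly one cyclic shift of each non-constant word. So the six cyclic shifts of $T$ and $T'$, together with $\{000,111,222\}$, are the pre-images of a VP code of size seven.
\end{remark}

Finally, the decoding choices can be recorded at constant cost in any instance. We combine this observation with the random covering argument that Alon et al.~\cite[Sec.~2]{alon} used for ordinary index codes.

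\begin{theorem}\label{thm:general}
For any instance $(m,\mathbb U)$ with $n\geq1$ receivers, and for every $k\geq2$,
\begin{equation}
\alpha_k\leq\beta_k\leq\alpha_k+\log_k\big\lceil m^{n+1}\ln k\big\rceil .
\end{equation}
In particular, $\alpha_\infty=\beta_\infty$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Identify the alphabet with $\mathbb Z_k$, and take a VP code of least size $t$. Group the realisations by their codeword and their list of $n$ decoded indices. The largest group $A$ contains a fraction $\delta\geq1/(tm^n)$ of all realisations. Let $c$ be its codeword, and let $d(H)$ be the index that receiver~$H$ decodes on $A$.

Put $N=t\lceil m^{n+1}\ln k\rceil$, and choose $z_1,\dots,z_N\in\mathbb Z_k^m$ independently and uniformly. A given realisation lies in none of the translates $A+z_j$ with probability
\[
(1-\delta)^N<e^{-\delta N}\leq k^{-m}.
\]
By the union bound, some choice of translates covers $\mathbb Z_k^m$. Fix one.

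To encode $x$, send the least $j$ with $x-z_j\in A$. Receiver~$H$ evaluates $\mathsf G_H\big(c,(x-z_j)_H\big)$, which equals $(x-z_j)_{d(H)}$, and so obtains $x_{d(H)}$. This is a pliable code of size $N$.
\end{IEEEproof}

\end{document}
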